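# Multiwinner Voting with Fairness Constraints: A Nearly Tight Trade-off Between Score and Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee often has to meet lower and upper quotas on many overlapping groups of candidates while scoring well under a voting rule. For monotone submodular scores, Celis, Huang and Vishnoi obtained the ratio $1-1/e-o(1)$, with a violation of the quotas that grows with their size and number. We give a polynomial-time algorithm with ratio $1-1/e-\varepsilon$ and additive violation $O(\sqrt{\Delta/\varepsilon})$. Here $\Delta$ is the largest number of groups containing one candidate, and the committee has exactly the prescribed size $k=\Omega(1/\varepsilon)$. For a wide range of $\Delta$, we prove that this violation is optimal up to a factor $O(\log^3(\Delta/\varepsilon))$ in the value oracle model. We also show that no rounding scheme that preserves the multilinear extension can attain it: such schemes need violation $\tilde\Omega(\sqrt\Delta/\varepsilon)$.

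## 1 Introduction

Electing a board, shortlisting applicants and filling the front page of a news site all require choosing $k$ out of $m$ candidates. Many voting rules for this task maximize a monotone submodular score; the Chamberlin–Courant rules are a standard example. A committee chosen for its score alone may under-represent a region, a gender or a point of view. Celis, Huang and Vishnoi [CHV], and independently Bredereck et al. [BFI+], therefore impose lower and upper quotas on groups of candidates.

When the groups overlap, even deciding whether the quotas can be met is NP-hard [CHV]. The main algorithm of [CHV] accordingly allows a violation. Suppose there are $p$ groups with quotas $\ell_j\le u_j$, the optimal score is large, and $u_{\min}\ge4\ln p$. Their algorithm has ratio $1-1/e-o(1)$, and with constant probability its committee $S$ satisfies, for every group $P_j$,
$$\Big(1-2\sqrt{\ln p/\ell_{\min}}\Big)\ell_j\le|S\cap P_j|\le\Big(1+2\sqrt{\ln p/u_{\min}}\Big)u_j .$$
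This is the error of random sampling. It is at least of order $\sqrt{u_j\ln p}$, even if every candidate has only three attributes.

We ask how much violation is needed to come within $\varepsilon$ of the ratio $1-1/e$, and answer the question up to logarithmic factors. Section 2 describes the results. The lower bounds are in Section 6 and the algorithm is in Section 7.

## 2 Our Contributions

**Model.** The input consists of candidates $[m]$, a size $k$, groups $P_1,\dots,P_p$ with integer quotas $\ell_j\le u_j$, and a value oracle for a monotone submodular score $f:2^{[m]}\to\mathbb R_{\ge0}$. Each candidate lies in at most $\Delta\ge 1$ groups.

A *committee* is a set of exactly $k$ candidates. Its *violation* is the least $D\ge0$ such that $\ell_j-D\le|S\cap P_j|\le u_j+D$ for all $j$. An instance is *feasible* if some committee has violation $0$, and $OPT$ is the best score of such a committee.

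**Results.** In the table, $F(x)$ is the multilinear extension of $f$ at a given fractional committee $x$.

| | Score | Violation |
|---|---|---|
| Algorithm [CHV] | $(1-1/e-o(1))\,OPT$ | $2u_j\sqrt{\ln p/u_{\min}}$ for the quota $u_j$ |
| Algorithm (Theorem 6) | $(1-1/e-\varepsilon)\,OPT$ | $O(\sqrt{\Delta/\varepsilon})$ |
| Any polynomial-query algorithm (Theorem 3) | $(1-1/e-\varepsilon)\,OPT$ | more than $\sqrt{\Delta/\varepsilon}\,/\ln^3(\Delta/\varepsilon)$ |
| Any rounding of $x$ (Theorem 5) | $(1-\varepsilon)F(x)$ | $\Omega\big(\sqrt{\Delta/\ln(1/\varepsilon)}\,/\varepsilon\big)$ |

Theorem 6 assumes nothing about $p$, the quotas or the magnitude of $OPT$. Theorem 3 shows that the exponents of both $\Delta$ and $\varepsilon$ are optimal. Theorem 5 shows that the usual approach, in which one maximizes $F$ and then rounds with a small loss against $F$, is quadratically worse in $1/\varepsilon$.

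**Techniques.** We round with a stationary Metropolis walk that keeps all group errors inside a box of radius $O(\sqrt\Delta/\theta)$ and defers a $\theta$ fraction of the candidates. The walk is adapted from Smirnov and Vershynin [SV1]. A direct analysis loses $O(\theta)$ of the score. Our main task is to reduce this loss to $O(\theta^2)$.

We show that the first-order terms cancel when the deferred candidates are passed to a second walk. The proof reads the first walk both forwards and backwards from each step, an idea suggested by the forward–backward decomposition of Lyons and Zheng [LZ]. What remains of the loss is controlled by the curvature of $F$ along one ray.

This curvature can be large, but we can account for it before rounding. We run continuous greedy on the score of a randomly rescaled point $\tau x$, where $\mathbb E\tau=1$ and $\operatorname{Var}\tau=O(\theta^2)$. The rescaling absorbs the curvature and costs only $O(\operatorname{Var}\tau)$ in the ratio.

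The oracle lower bound perturbs a hidden-set instance in the style of Nemhauser and Wolsey [NW], so that nearly fair committees are penalized.

## 3 Preliminaries

Subtracting a constant, we assume $f(\emptyset)=0$. Write $f(A\mid T)=f(A\cup T)-f(T)$ and $h_i(T)=f(T\cup\{i\})-f(T\setminus\{i\})$. Both are nonincreasing in $T$, and
$$\sum_{i\in A\setminus T}h_i(A\cup T)\le f(A\mid T)\le\sum_{i\in A}h_i(T).\tag{1}$$

For $y\in\mathbb R^m_{\ge0}$, let $R(y)$ contain each $i$ independently with probability $\min(y_i,1)$. Put $F(y)=\mathbb Ef(R(y))$ and $H_i(y)=\mathbb Eh_i(R(y))$. On $[0,1]^m$, $F$ is the multilinear extension, $H_i=\partial_iF$, and $F$ is concave along nonnegative directions. A superscript $>i$ restricts a set or a vector to the candidates $i+1,\dots,m$. Adding candidates in decreasing order gives
$$F(y)=\sum_i y_iH_i(y^{>i})\qquad(y\in[0,1]^m).\tag{2}$$

The Poisson extension is $G(x)=F(1-e^{-x})$, with the exponential taken coordinatewise. It is monotone and concave along nonnegative directions, and $\partial_iG(x)=\mathbb Ef(\{i\}\mid R(1-e^{-x}))$.

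Let $x(T)=\sum_{i\in T}x_i$ and $P_0=[m]$. The fractional committees form the polytope
$$B=\{x\in[0,1]^m: x(P_0)=k,\ \ell_j\le x(P_j)\le u_j\text{ for all }j\ge1\}.$$

**Lemma 1 (Pipage rounding [CCPV]).** Given $y\in[0,1]^m$ and a monotone submodular $f$, one can sample in polynomial time a set $Q$ with $|Q|\le\lceil y(P_0)\rceil$ and $\mathbb Ef(Q)\ge F(y)$.

Guo, Fang and Lu proved the Komlós conjecture [GFL1] and made it algorithmic [GFL2]. We use the following form, due to Anand and Chen [AC, Theorem 1.1]. Given a rational matrix $\mathsf A$ whose columns have Euclidean norm at most $1$, a sign vector $\chi$ with $\|\mathsf A\chi\|_\infty<99$ can be found in expected polynomial time.

**Lemma 2 (Beck–Fiala rounding).** Given a rational $y\in[0,1]^m$, one can find in expected polynomial time a set $J$ in the support of $y$ with $\big||J\cap P_j|-y(P_j)\big|=O(\sqrt\Delta)$ for $0\le j\le p$.

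**Proof.** This is the argument of Lovász, Spencer and Vesztergombi [LSV]. Truncating $y$ to $\lceil\log_2m\rceil$ binary digits changes each group sum by at most $1$. Suppose the last digit has weight $2^{-t}$. Sign the candidates whose last digit is $1$, using the incidence matrix divided by $\lceil\sqrt{\Delta+1}\rceil$, and add $\pm2^{-t}$ to their coordinates accordingly. This removes the digit and changes each group sum by $O(2^{-t}\sqrt\Delta)$. Repeat, and sum over $t$. ∎

## 4 Discussion

For a bounded number of attributes and fixed $\varepsilon$, Theorem 6 misses every quota by a constant number of seats. For a multiplicative comparison with [CHV], take $\varepsilon=\Theta(\sqrt\Delta/\ell_{\min})$. The ratio is then $1-1/e-o(1)$ and every quota holds within a factor $1\pm o(1)$ as soon as $\ell_{\min}/\sqrt\Delta\to\infty$, whatever the number of groups.

The results have three limitations.

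- Theorem 6 needs $\varepsilon=\Omega(1/k)$. At that threshold its violation $\sqrt{\Delta k}$ has already reached the scale of sampling error.
- If $\Delta/\varepsilon$ is much larger than $u_j\ln p$, the bound of [CHV] can be the better one.
- Theorem 3 needs $\Delta$ to lie between a polylogarithmic and a subexponential function of $1/\varepsilon$. Some restriction is necessary, since for $\Delta=1$ no violation is needed [CHV].

## 5 Other Related Work

The algorithm of [CHV] combines continuous greedy [CCPV] with swap rounding [CVZ]. Mizrachi et al. [MSSU] treat a constant number of packing and covering constraints. Adamczyk et al. [AAM+] allow many constraints, but need right-hand sides that are logarithmic in their number. With upper quotas only, and sets that may have fewer than $k$ members, Bansal et al. [BKNS] obtain the ratio $\Omega(1/\Delta)$.

Exact quotas with $\Delta=2$ capture submodular bipartite perfect matching. Chekuri et al. [CRS+] rule out a constant ratio for it under complexity assumptions. They also give a bicriteria ratio of $1/2-\varepsilon$ for common bases of two matroids, improving on [MST]. For several attributes, the ratio $1-1/e-\varepsilon$ is attainable without violation in time exponential in $k$ [FPT].

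For linear objectives, Bansal [Ban] combines violation $O(\Delta)$ with concentration. The work closest to our rounding is that of Smirnov and Vershynin [SV1, SV2]. They change about a $\delta$ fraction of a uniform sample so that its error on a $\Delta$-sparse set system is $\sqrt\Delta/\delta$, up to logarithmic factors. They do not consider a submodular objective.

## 6 Hardness Results

Both lower bounds use the same quotas. Let $\kappa$ be even, and give each element $i$ of a set $V$ a vector $\sigma_i\in\{\pm1\}^d$, where $d\le\Delta$. Write $\sigma(A)=\sum_{i\in A}\sigma_i$. Let $M$ be the largest power of two with $dM\le\Delta$, and let $\mathsf H$ be an $M\times M$ Hadamard matrix.

The candidates are $V\times[M]$, and $k=\kappa M$. For each $l\in[d]$ and $t'\in[M]$, the group $\{(i,t):\mathsf H_{t't}\sigma_i(l)=1\}$ has both quotas equal to $k/2$. There are at most $\Delta$ groups in total. For a set $S$ of candidates, let $S_t=\{i:(i,t)\in S\}$. The score will be $f(S)=\frac1M\sum_tf_0(S_t)$ for a function $f_0$ on $2^V$.

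If $|W|=\kappa$ and $\sigma(W)=0$, then $W\times[M]$ meets all quotas. A committee of violation $D$ satisfies $|\sum_t\mathsf H_{t't}\sigma(S_t)(l)|\le2D$ for all $l$ and $t'$. Squaring and summing gives
$$\sum_t\|\sigma(S_t)\|^2\le4dD^2.\tag{3}$$

Call the vectors *$\eta$-orthogonal* if $|\langle\sigma_i,\sigma_j\rangle|\le\eta d$ for all $i\ne j$. Suppose they are uniformly random, conditioned on some disjoint $\kappa$-sets each having sum zero. For $i\ne j$, the products $\sigma_i(l)\sigma_j(l)$ are then independent over $l$, with mean $0$ or $-1/(\kappa-1)$. For $\eta\ge2/(\kappa-1)$, Hoeffding's inequality gives
$$\Pr[\text{the vectors are not $\eta$-orthogonal}]\le|V|^2e^{-\eta^2d/8}.\tag{4}$$

**Theorem 3 (Oracle lower bound).** Fix an integer $a\ge1$ and a constant $c_0\ge1$, and let $\varepsilon$ be sufficiently small. Suppose that $\lambda=\ln(\Delta/\varepsilon)$ satisfies $\lambda^6\le\Delta$ and $\lambda^7\le1/\varepsilon$. For every randomized algorithm making at most $(m/\varepsilon)^a$ value queries, there is a feasible instance with $k\ge c_0/\varepsilon$ on which the following holds. With probability more than $1/2$, the output has score below $(1-1/e-\varepsilon)OPT$ or violation above $\sqrt{\Delta/\varepsilon}/\lambda^3$.

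The theorem does not restrict the running time. In its proof, asymptotic notation refers to $\varepsilon\to0$ with $a$ and $c_0$ fixed. Set
$$\kappa=2\lceil c_0/\varepsilon\rceil,\quad n=|V|=(\Delta\kappa)^8,\quad d=\lfloor\lambda^{5.5}\rfloor,\quad\eta=\lambda^{-2.2},$$
$$q=4a+4,\quad\beta=6(4c_0+6q^2+3),\quad\alpha=1-1/\kappa,\quad r_0=\lceil\kappa\ln\kappa\rceil .$$
For $A\subseteq V$, define
$$Z(A)=\alpha^{|A|}\Big(1-\frac{\beta}{d\kappa^2}\sum_{\{i,j\}\subseteq A}\langle\sigma_i,\sigma_j\rangle\Big),$$
where the sum is over pairs of distinct elements. Let $f_{\rm null}(A)=1-\max(Z(A),2/\kappa)$ if $|A|\le r_0$, and $f_{\rm null}(A)=1-2/\kappa$ otherwise.

**Lemma 4 (Hiding a good committee).** Suppose that the vectors are $\eta$-orthogonal, $|W|=\kappa$ and $\sigma(W)=0$. There is a monotone submodular $f_W$ with $f_W(\emptyset)=0$ and $f_W(W)\ge1-6q^2/\kappa$. It agrees with $f_{\rm null}$ on every $A$ with $|A\cap W|\le q$ or $|A|>r_0+\kappa$.

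**Proof.** Let $\partial_T$ denote the iterated difference in the elements of $T$. We first claim that
$$\partial_TZ(A)=(-1/\kappa)^{|T|}\alpha^{|A|}(1+o(1))\tag{5}$$
whenever $|A|\le r_0+2\kappa$, $T\cap A=\emptyset$ and $|T|\le3$. The leading term comes from $\alpha^{|A|}$. The function $\alpha^{|A|}\mathbf 1[i,j\in A]$ is a product over the elements of $V$. Its $T$-difference vanishes unless $i,j\in A\cup T$, and otherwise has absolute value at most $\kappa^{-|T|}\alpha^{|A|}\kappa^{|T\cap\{i,j\}|}$. The relative error in (5) is therefore at most $\beta\eta(|A|+3\kappa)^2/\kappa^2=O(\eta\lambda^2)=o(1)$.

Now write a set as $A\cup Q$, with $A\subseteq V\setminus W$ and $Q\subseteq W$. Put $r=|A|$ and $s=|Q|$, and consider $r\le r_0+1$. For $j\in W$,
$$\partial_jZ(A)=-Z(A)/\kappa-\alpha^{r+1}\beta\langle\sigma(A),\sigma_j\rangle/(d\kappa^2).$$
Since $\sigma(W)=0$, these differences sum to $-Z(A)$. We may thus define
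$$Z_1(A\cup Q)=Z(A)+\sum_{j\in Q}\partial_jZ(A)=-\sum_{j\in W\setminus Q}\partial_jZ(A).$$
Let $Z_2=Z-Z_1$. Then $Z_2(A\cup Q)$ is a sum of $\binom s2$ second differences of $Z$. For $s\le q$, (5) gives $|Z_2|\le\frac34q^2\alpha^r/\kappa^2$, and $\partial_iZ_2=O(\alpha^r/\kappa^3)$ for $i\notin W$.

With $\zeta(s)=(s-q)_++(s-q-1)_+$, put
$$Z_W=Z_1+\mathbf 1[s\le q]\,Z_2+3q^2\alpha^r\zeta(s)/\kappa^2 .$$
We check that $Z_W$ is nonincreasing and supermodular. Below, $i,i'\notin W$ and $j,j'\in W$.

- *The differences $\partial_i$ and $\partial_i\partial_{i'}$.* If $s\le q$, then $Z_W=Z$ and (5) gives the required signs. If $s>q$, the signs follow from (5), the second formula for $Z_1$, and the fact that $\alpha^r$ is decreasing and convex.
- *The difference $\partial_j$.* The term $Z_1$ contributes $-(1+o(1))\alpha^r/\kappa$, and the other terms contribute $O(\alpha^r/\kappa^2)$.
- *The difference $\partial_i\partial_j$.* The term $Z_1$ contributes $(1+o(1))\alpha^r/\kappa^2$, and the other terms contribute $O(\alpha^r/\kappa^3)$.
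- *The difference $\partial_j\partial_{j'}$.* For $s\le q-2$ use (5), and for $s\ge q+1$ the difference is $0$. For $s\in\{q-1,q\}$, the last term contributes $3q^2\alpha^r/\kappa^2$. This is at least the absolute value of the contribution of $Z_2$, and $Z_1$ contributes $0$.

Let $f_W=1-\max(Z_W,2/\kappa)$ for $r\le r_0$, and $f_W=1-2/\kappa$ for $r>r_0$. The maximum of a constant and a nonincreasing supermodular function is again nonincreasing and supermodular. For $r\in\{r_0,r_0+1\}$ we have $Z_W\le Z(A)\le2/\kappa$, so the two formulas agree there. Hence $f_W$ is monotone and submodular.

Next, $Z_W(W)=3q^2\zeta(\kappa)/\kappa^2\le6q^2/\kappa$. The agreement with $f_{\rm null}$ follows from two facts: $Z_W=Z$ for $s\le q$, and $Z\le2/\kappa$ on sets of size between $r_0$ and $r_0+q$. ∎

**Proof of Theorem 3.** Choose a uniform $\kappa$-set $W$ and uniform vectors conditioned on $\sigma(W)=0$, and let $f_0=f_W$. Since $\ln n=O(\lambda)$, (4) shows that the vectors are $\eta$-orthogonal with probability $1-o(1)$. In that case the instance is feasible and $OPT\ge1-6q^2/\kappa$.

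*The algorithm cannot find $W$.* Run it with $f_{\rm null}$ in place of $f_W$, stopping it at its query limit. Its queries and output give at most $n^{2a+1}$ subsets of $V$, which depend only on $\sigma$ and its coins. Discard those of size above $r_0+\kappa$. The remaining sets have size at most $\kappa^2$.

Let $T$ be a uniform $q$-subset of $W$. We compare the law of $(\sigma,T)$ with the law in which both are uniform and independent. Put $\pi_t=2^{-t}\binom t{\lfloor t/2\rfloor}$. The likelihood ratio is
$$\pi_\kappa^{-d}\Pr_{W\supseteq T}[\sigma(W)=0],$$
where $W$ is uniform among the $\kappa$-sets containing $T$.

Let $W,W'$ be two independent such sets, and let $j=|W\cap W'|$. For uniform $\sigma$, both have sum zero with probability at most $(\pi_\kappa\pi_{\kappa-j})^d$. Since $\pi_{t-1}/\pi_t\le(t+1)/t$ and $d\ln(\kappa+1)\le\kappa$,
$$\Big(\frac{\pi_{\kappa-j}}{\pi_\kappa}\Big)^d\le\Big(\frac{\kappa+1}{\kappa+1-j}\Big)^d\le(\kappa+1)^{jd/\kappa}\le e^j .$$
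Also $\Pr[j\ge q+t]\le(2\kappa^2/n)^t$. So the second moment of the likelihood ratio is at most $\mathbb Ee^j\le2e^q$.

Under the independent law, some remaining set contains $T$ with probability at most $n^{2a+1}(\kappa^2/n)^q$. We transfer this bound by Cauchy–Schwarz. If a set contains $q$ elements of $W$, then it contains $T$ with conditional probability at least $\kappa^{-q}$. Hence some remaining set contains $q$ elements of $W$ with probability at most
$$\kappa^q\big(2e^qn^{2a+1}(\kappa^2/n)^q\big)^{1/2}=o(1).$$
By Lemma 4, with probability $1-o(1)$ the true run coincides with this run, and its output has the same score under $f_W$ and $f_{\rm null}$.

*Nearly fair committees are poor under $f_{\rm null}$.* The function $\varphi(t)=\alpha^t(1+\beta t/(2\kappa^2))$ is decreasing and convex on $[0,\infty)$, and $\varphi(r_0)\le2/\kappa$. Twice the sum over pairs in $Z(A)$ equals $\|\sigma(A)\|^2-d|A|$. Hence, for every $A$,
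$$1-f_{\rm null}(A)\ge\varphi(|A|)-\frac{\beta\|\sigma(A)\|^2}{2d\kappa^2}.$$
If $D\le\sqrt{\Delta/\varepsilon}/\lambda^3$, then $D^2=o(M\kappa)$. By Jensen's inequality and (3), a committee of violation $D$ has score at most
$$1-\varphi(\kappa)+\frac{2\beta D^2}{M\kappa^2}\le1-\frac1e-\frac{\beta/6-2}\kappa<1-\frac1e-\frac{4c_0+6q^2}\kappa\le\Big(1-\frac1e-\varepsilon\Big)OPT .$$
Averaging over $(\sigma,W)$ gives a fixed instance as claimed. ∎

The next theorem explains why our algorithm does not use $F$ as its objective.

**Theorem 5 (Barrier for rounding).** There is a constant $c>0$ such that the following holds for $\varepsilon\le c$ and $\Delta\ge\ln(1/\varepsilon)/c$. Some feasible instance has a point $x\in B$ such that every committee of score at least $(1-\varepsilon)F(x)$ has violation at least $c\sqrt{\Delta/\ln(1/\varepsilon)}/\varepsilon$.

**Proof.** Let $\eta=1/100$. For large even $\kappa$, (4) gives $\eta$-orthogonal vectors in dimension $d=O(\ln\kappa)$ on a set $V$ that is the disjoint union of two zero-sum $\kappa$-sets. Let every coordinate of $x$ be $1/2$.

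We fix three smooth functions that do not depend on $\kappa$.

- The function $g$ satisfies $g(v)=v$ on $[0,1]$, $0\le g'\le1$ and $|vg''(v)|\le\eta$, and is eventually constant. This is possible because $\int_1^\infty dv/v$ diverges.
- The function $\chi:\mathbb R\to[0,1]$ has compact support and equals $1$ on $[-10,10]$. It varies so slowly that $|\chi''|g(v)+4|\chi'|\sqrt v\,g'(v)\le\eta$ everywhere.
- The function $\varphi$ satisfies $-7\eta\le\varphi''\le0$, with $\varphi''=-7\eta$ on the support of $\chi$. Its derivative is bounded and is everywhere at least $\sup|\chi'|\sup g+\sup 2\sqrt v\,g'(v)$.

Put $\Theta(t,\omega)=\varphi(t)+\chi(t)g(\|\omega\|^2)$ and $e_i=(1,\sigma_i/\sqrt d)$. The derivative of $\Theta$ along $e_i$ is nonnegative. For $i\ne j$, its mixed derivative along $e_i,e_j$ is at most $\varphi''+\eta+2\eta+4\eta=0$ on the support of $\chi$, and equals $\varphi''\le0$ elsewhere. Therefore
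$$f_0(A)=\Theta\Big(\frac{|A|-\kappa}{\sqrt\kappa},\frac{\sigma(A)}{\sqrt{d\kappa}}\Big)-\Theta(-\sqrt\kappa,0)$$
is monotone and submodular, with values in $[0,O(\sqrt\kappa)]$.

Let $v_0=\varphi(0)-\Theta(-\sqrt\kappa,0)$. For a uniformly random $A\subseteq V$, the first argument of $\Theta$ has mean $0$ and variance $1/2$. The squared norm of the second has mean $1/2$ and variance at most $\eta^2/2$. Chebyshev's inequality gives
$$F(x)\ge v_0-\tfrac74\eta+\tfrac14\big(1-\tfrac1{200}-8\eta^2\big)\ge v_0+0.2 .$$

By the concavity of $\varphi$ and (3), a committee of violation $D$ has score at most $v_0+4D^2/(M\kappa)$. If $D^2\le M\kappa/40$, it loses at least $0.1=\Omega(F(x)/\sqrt\kappa)$ against $F(x)$. Take $\kappa$ to be a small constant multiple of $\varepsilon^{-2}$, and use $M\ge\Delta/(2d)$. ∎

## 7 Algorithmic Results

**Theorem 6 (Bi-criterion algorithm).** There is an absolute constant $c_0$ for which the following holds. Given $\varepsilon\in(0,1/2)$ and a feasible instance with $k\ge c_0/\varepsilon$, a randomized algorithm returns a committee in expected time polynomial in the input size and $1/\varepsilon$. Its violation is always $O(\sqrt{\Delta/\varepsilon})$. With probability at least $0.99$, its score is at least $(1-1/e-\varepsilon)OPT$.

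We first describe the walk, then use it for rounding, and finally compute the point to be rounded. Throughout, $\theta\le1/72$ and $1/\theta$ is an integer. All constants hidden in $O(\cdot)$ are absolute.

### 7.1 The Sweep

Let $K$ be a large absolute integer constant. Put $b_0=K/\theta$, and $b_j=\lceil\sqrt\Delta\rceil K/\theta$ for $j\ge1$. Let $v_i\in\{0,1\}^{p+1}$ record which of $P_0,\dots,P_p$ contain $i$.

Let $y\in[0,1]^m$ have coordinates $y_i=a_i/N$ with integers $a_i$. On $(\frac1N\mathbb Z)^{p+1}$, define the product distribution
$$\rho(w)\propto\prod_{j=0}^p(b_j^2-w_j^2)_+^8 .$$

**Algorithm Sweep.** Draw a state $w\sim\rho$. Process the given candidates $i$ in increasing order, as follows.

1. Draw $\xi_i$ uniformly from $\{0,\dots,N-1\}$. The *window* is $\{w+(t-\xi_i)v_i/N:t=0,\dots,N-1\}$, and $w$ has *position* $\xi_i$ in it.
2. With probability $\min_{\text{window}}\rho/\rho(w)$, candidate $i$ is *decided*. In that case, if $\xi_i<a_i$, *elect* $i$ and add $(1-y_i)v_i$ to $w$. If $\xi_i\ge a_i$, reject $i$ and subtract $y_iv_i$ from $w$.
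3. Otherwise $i$ is *deferred*, and $w$ does not change.

The new state lies in the same window. Its position $\xi_i'$ is $(\xi_i-a_i)\bmod N$ if $i$ is decided, and $\xi_i$ if $i$ is deferred. Thus a decided candidate is elected exactly when $\xi'_i\ge N-a_i$.

Let $X$ be the elected set, and let $w^{\rm in},w^{\rm out}$ be the first and last states. Then
$$\sum_{i\text{ decided}}(\mathbf 1[i\in X]-y_i)v_i=w^{\rm out}-w^{\rm in},\tag{6}$$
and coordinate $j$ of this vector has absolute value below $2b_j$.

**Lemma 7 (Symmetry).** Suppose that step $i$ starts from $w\sim\rho$ and ends at $w'$. Then $(w,\xi_i,\mathbf 1[i\text{ decided}])$ and $(w',\xi'_i,\mathbf 1[i\text{ decided}])$ have the same law. In particular, every state of the sweep has law $\rho$. Moreover, the event that $i$ is decided is independent of $\xi_i$.

**Proof.** A pair $(w,\xi_i)$ specifies a window and a position in it. The probability of this pair together with a decision is $\min_{\text{window}}\rho/N$, which does not depend on the position. A decision permutes the positions of the window, and a deferral fixes them. ∎

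Define the *depth* $d_i(w)$ as the maximum, over $\xi_i$, of the probability that $i$ is deferred from state $w$.

**Lemma 8 (Depth).** If $K$ is large enough, then $\mathbb E_{w\sim\rho}\,d_i(w)^4\le\theta^4$.

**Proof.** Put $V_j(t)=-8\ln(b_j^2-t^2)$ and $\delta_j=b_j-|w_j|$. The sums below range over the $j$ with $i\in P_j$. We have $|V_j'(w_j)|\le8/\delta_j$. If $\delta_j\ge2$, then $V_j''\le64/\delta_j^2$ within distance $1$ of $w_j$. Taylor's theorem and $1-e^{-t}\le t$ give
$$d_i(w)\le\Big|\sum_jV'_j(w_j)\Big|+32\sum_j\delta_j^{-2}.$$
This also holds if some $\delta_j<2$, because the right side then exceeds $1$.

We have $(b_j^2-w_j^2)^8\delta_j^{-8}\le(2b_j)^8$, and at least half of the grid points in $(-b_j,b_j)$ have weight at least $(3b_j^2/4)^8$. Hence $\mathbb E\delta_j^{-8}=O(b_j^{-8})$.

The variables $V_j'(w_j)$ are independent and symmetric, so their sum has $L^4$ norm at most $3^{1/4}(\sum_j\|V_j'(w_j)\|_4^2)^{1/2}$. It follows that $\|d_i\|_4=O(\sqrt\Sigma+\Sigma)$, where $\Sigma=\sum_jb_j^{-2}\le2\theta^2/K^2$. ∎

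Let $A$ be the set of deferred candidates with $\xi_i<a_i$. Then $X\cup A$ consists of all processed candidates with $\xi_i<a_i$, so it is an independent sample with probabilities $y_i$.

**Lemma 9 (First-order loss).** For every monotone submodular $f$ with $f(\emptyset)=0$, we have $\mathbb Ef(A\mid X)\le\theta\,\mathbb Ef(X\cup A)$.

**Proof.** Adding the members of $A$ in decreasing order gives $f(A\mid X)\le\sum_{i\in A}h_i((X\cup A)^{>i})$. The set $(X\cup A)^{>i}$ depends only on the $\xi_j$ with $j>i$, so it is independent of the event $i\in A$. This event has probability at most $y_i\mathbb Ed_i\le\theta y_i$. Now apply (2). ∎

Consider a sweep of all candidates, with states $w^{(0)},\dots,w^{(m)}$. Let $\omega_i$ consist of the two states and all random choices of step $i$, and possibly some extra independent coins attached to $i$.

Call a random set $T$ *local* if the event $i\in T$ is determined by $\omega_i$. It has *rate at most* $z$ if, for every $i$, both $\Pr[i\in T\mid w^{(i-1)}]$ and $\Pr[i\in T\mid w^{(i)}]$ are always at most $z_i$. *Rate at least* $z$ is defined in the same way.

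**Lemma 10 (Two-sided domination).** Let $T$ and $T'$ be local. If $T$ has rate at most $z$, then
$$\mathbb E\sum_{i\in T'}h_i(T)\ge\sum_i\Pr[i\in T']H_i(z).$$
In this case $T$ is also stochastically dominated by $R(z)$ when we condition on $w^{\rm in}$, and when we condition on $w^{\rm out}$. If $T$ has rate at least $z$, the reverse inequality holds.

**Proof.** Condition on $\omega_i$. Reveal $\omega_{i+1},\dots,\omega_m$, and then $\omega_{i-1},\dots,\omega_1$. By the Markov property, the next candidate $j$ enters $T$ with conditional probability $\Pr[j\in T\mid w^{(j-1)}]$ in the first phase, and $\Pr[j\in T\mid w^{(j)}]$ in the second. Coupling one candidate at a time shows that $T\setminus\{i\}$ is dominated by $R(z)\setminus\{i\}$, or dominates it in the second case. The function $h_i$ is nonincreasing and ignores $i$, which gives the inequalities. The same coupling can be started at either endpoint. ∎

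### 7.2 Rounding with a Second-Order Loss

Let $s_r=2^{r+1}\theta$ for $0\le r\le r^*$, where $r^*$ is the largest index with $s_{r^*}\le1/36$. Let $\tau$ take each of the values $1+18s_r$ and $1-18s_r$ with probability $8^{-r}/4$, and the value $1$ otherwise. Then
$$\tfrac12\le\tau\le\tfrac32,\qquad\mathbb E\tau=1,\qquad\operatorname{Var}\tau=O(\theta^2).$$
Our objective is $\Phi(x)=\mathbb E\,G(\tau x)$.

**Theorem 11 (Rounding).** Let $k\ge8K/\theta^2$. Let $x\in[0,1]^m$ have coordinates that are multiples of $1/N_0$, with $k-1\le x(P_0)\le k$. In expected time polynomial in $m$, $p$ and $N_0$, one can sample a committee $S$ such that
$$\mathbb Ef(S)\ge(1-O(\theta^2))\,\Phi(x),$$
and always $\big||S\cap P_j|-x(P_j)\big|=O(\sqrt\Delta/\theta)$ for all $j$.

**Algorithm Round.** Put $\gamma=4b_0/k\le\theta/2$, $y=(1-\gamma)x$ and $N=kN_0$.

1. Sweep all candidates. Let $X$ be the elected set and $I$ the deferred set.
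2. Sweep $I$, with fresh randomness $\tilde\xi_i$ and states $\tilde w$. Let $X'$ be the elected set and $I'$ the deferred set.
3. Apply Lemma 2 to $y$ restricted to $I'$, obtaining $J$.
4. Put $\nu=(b_0+w^{\rm in}_0)+(b_0-w^{\rm out}_0)+(b_0+\tilde w^{\rm in}_0)+(b_0-\tilde w^{\rm out}_0)$. Apply Lemma 1 to the vector $\nu x/k$ and the function $f(\cdot\mid X\cup X')$, obtaining $Q$.
5. Start from $X\cup X'\cup Q\cup J$. Remove candidates outside $X\cup X'\cup Q$, or add arbitrary candidates, until exactly $k$ remain.

**Proof of Theorem 11.** All distributions used are explicit and rational, so the running time is as stated.

*Size and violation.* Coordinate $0$ of (6), applied to both sweeps, gives
$$|X|+|X'|+y(I')+\nu=y(P_0)+4b_0\in[k-1,k].$$
Thus $|X\cup X'\cup Q|\le|X|+|X'|+\lceil\nu\rceil\le k$, and line 5 of the algorithm is possible. Since $0<\nu<8b_0$, that line changes $O(b_0+\sqrt\Delta)$ candidates.

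For a group $P_j$, replacing $x$ by $y$ causes an error of at most $4b_0$. The two sweeps cause at most $4b_j$, the set $J$ causes $O(\sqrt\Delta)$, and $Q$ causes at most $8b_0$. The total is $O(\sqrt\Delta/\theta)$.

*Notation for the score.* Put $z_i=y_i+\gamma x_i(1-y_i)$, so that $(1-\gamma)z\le y\le z\le x\le2z$. Define
$$g(t)=\sum_iz_iH_i(tz),\qquad\Psi(t)=\int_0^tg(u)\,du .$$
The function $g$ is nonincreasing, so $\Psi$ is concave. We have $\Psi(t)\ge F(tz)$, with equality for $t\le1$. Also $g(1)\le\Psi(1)$.

Let $H^\pm_{i,r}=H_i((1\pm2s_r)z)$, so that $H^+_{i,r}\le H_i(z)\le H^-_{i,r}$. Put
$$\Gamma_r=\sum_iz_i(H^-_{i,r}-H^+_{i,r}),\qquad\Xi=\sum_{r=0}^{r^*}8^{-r}s_r\Gamma_r .$$
Since $2\Psi(1)-\Psi(1-18s_r)-\Psi(1+18s_r)=\int_0^{18s_r}(g(1-u)-g(1+u))\,du\ge16s_r\Gamma_r$, we obtain
$$\Psi(1)-4\,\Xi\ge\mathbb E\Psi(\tau).\tag{7}$$

Draw $\tilde\xi_i$ in advance for every $i$, and include it in $\omega_i$. Define the local sets
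$$A=\{i\in I:\xi_i<a_i\},\quad Y=\{i\in I:\xi_i<a_i\text{ or }\xi_i\ge N-a_i\},\quad L=\{i\in I:\tilde\xi_i<a_i\}.$$
By Lemmas 7 and 8,
$$\Pr[i\in A]=\Pr[i\in L]=y_i\Pr[i\in I]\le\theta y_i.\tag{8}$$

We split $I$ into layers by the depth of a candidate at the state where it was deferred. Layer $0$ has depth at most $s_0$. Layer $r$, for $1\le r\le r^*$, has depth in $(s_{r-1},s_r]$. The deep layer $*$ contains the rest. Subscripts select layers, and the subscript $>r$ includes the deep layer.

Put $\eta=(72\theta)^4$. Lemma 8 and Markov's inequality give
$$\Pr[i\in A_r],\ \Pr[i\in L_r],\ \tfrac12\Pr[i\in Y_r]\le16^{-r}s_rz_i,\qquad\Pr[i\in L_*],\ \tfrac12\Pr[i\in Y_*]\le\eta z_i .\tag{9}$$

We need three bounds on rates.

- **(a)** $X\cup Y_{>r}$ has rate at least $(1-2s_r)z$.
- **(b)** $X\cup Y_{\le r}$ has rate at most $(1+2s_r)z$.
- **(c)** $X$ has rate at most $y$, and $X\cup L_{\le r}$ has rate at most $(1+s_r)z$.

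To see these, condition on $w^{(i-1)}=w$. If $d_i(w)\le s_r$, then $i$ is elected with probability at least $(1-s_r)y_i$. If $d_i(w)>s_r$, then $\xi_i<a_i$ implies $i\in X\cup Y_{>r}$. This gives (a). The probabilities of $i\in X$, $i\in Y_{\le r}$ and $i\in L_{\le r}$ are at most $y_i$, $2s_ry_i$ and $s_ry_i$ respectively, which gives (b) and (c). When we condition on $w^{(i)}$ instead, Lemma 7 allows the same argument with the event $\xi_i'\ge N-a_i$ in place of $\xi_i<a_i$.

*Step 1: the deep layer is negligible.* We have $f(Y_*\mid X)\le\sum_{i\in Y_*}h_i((X\cup Y_*)^{>i})$. By (a), $X\cup Y_*$ has rate at least $z/2$. Applying Lemma 10 to each term, and then (9) and (2), gives
$$\mathbb Ef(Y_*\mid X)\le2\eta\sum_iz_iH_i(z^{>i}/2)=4\eta F(z/2)\le4\eta\Psi(1).\tag{10}$$

*Step 2: the value lost by deferring.* Fix $r$, and put $T=X\cup A_{<r}$. Then
$$\begin{aligned}f(A_r\mid T)&=f(A_r\mid T\cup Y_{>r})+f(Y_{>r}\mid T)-f(Y_{>r}\mid T\cup A_r)\\&\le\sum_{i\in A_r}h_i(X\cup Y_{>r})+f(Y_{>r}\mid X)-f(Y_{>r}\mid X\cup Y_{\le r}).\end{aligned}$$
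Expand the second term starting from the deepest layer, and the third starting from the shallowest. By (1), their difference is at most
$$f(Y_*\mid X)+\sum_{t=r+1}^{r^*}\ \sum_{i\in Y_t}\big(h_i(X\cup Y_{>t})-h_i(X\cup Y_{\le t})\big).$$
By Lemma 10, (a), (b) and (9), the inner sum has expectation at most $2\cdot16^{-t}s_t\Gamma_t$. Similarly,
$$\mathbb E\sum_{i\in A_r}h_i(X\cup Y_{>r})\le\sum_i\Pr[i\in A_r]H^-_{i,r}\le\sum_i\Pr[i\in A_r]H_i(z)+16^{-r}s_r\Gamma_r .$$

Now sum over $r$, and bound the contribution of $A_*$ by $f(Y_*\mid X)$. The term $16^{-t}s_t\Gamma_t$ receives the coefficient $2t+1\le2\cdot2^t$. The bound (10) is used $r^*+2=O(\log(1/\theta))$ times. Since $\mathbb Ef(X\cup A)=F(y)$, we get
$$\mathbb Ef(X)\ge F(y)-\sum_i\Pr[i\in A]H_i(z)-2\,\Xi-O(\theta^2)\Psi(1).\tag{11}$$

*Step 3: the value regained.* Let $\nu_1,\dots,\nu_4$ be the four summands of $\nu$. Each lies in $(0,2b_0)$ and has mean $b_0$. Take independent samples $\hat Q_c\sim R(2b_0x/k)$ for $c=1,\dots,4$, independent of the sweeps. Obtain $Q_c$ by keeping each member of $\hat Q_c$ independently with probability $\nu_c/(2b_0)$.

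Let $\hat Q=\bigcup_c\hat Q_c$ and $Q'=\bigcup_cQ_c$. Given the sweeps, $Q'$ is dominated by $R(\nu x/k)$. Hence Lemma 1 gives
$$\mathbb Ef(S)\ge\mathbb Ef(X\cup X'\cup Q').\tag{12}$$
The set $\hat Q$ is dominated by $R(2\gamma x)$, and therefore by $R(s_0z)$.

Given any one $\nu_c$, the set $X$ is dominated by $R(y)$. For $c=1,2$ this is Lemma 10. For $c=3,4$, Lemma 7 shows that $\nu_c$ is independent of the first sweep. The function $\mathbf 1[i\notin X]\,h_i(X\cup\hat Q)$ is nonincreasing in $X$, so its expectation given $\nu_c$ is at least $(1-y_i)H^+_{i,0}$.

Given the sweeps and $\hat Q\setminus\{i\}$, candidate $i$ lies in $Q_c$ and in no other $\hat Q_{c'}$ with probability at least $(1-2\gamma)\nu_cx_i/k$. These four events are disjoint, and $\sum_c\mathbb E\nu_c/k=\gamma$. By (1),
$$\mathbb Ef(Q'\mid X)\ge(1-2\gamma)\sum_i(z_i-y_i)H^+_{i,0}.$$
Next, add $L$ starting from its shallowest layer. By (1), (c) and the coupling in Lemma 10,
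$$\mathbb Ef(L\mid X\cup Q')\ge\mathbb E\sum_{r}\sum_{i\in L_r\setminus\hat Q}h_i(X\cup\hat Q\cup L_{\le r})\ge(1-2\gamma)\sum_{r,i}\Pr[i\in L_r]H^+_{i,r}.$$

Both sums on the right are at most $\theta g(1)$, so dropping the factors $1-2\gamma$ costs $O(\theta^2)\Psi(1)$. Since $F(z)-F(y)\le\sum_i(z_i-y_i)H^-_{i,0}$ and $z-y\le s_0z$, the first sum is at least $F(z)-F(y)-s_0\Gamma_0$. By (9), the second is at least $\sum_i\Pr[i\in L]H_i(z)-\Xi-\eta g(1)$.

Add these bounds to (11). The first-order terms cancel by (8), and (7) gives
$$\mathbb Ef(X\cup L\cup Q')\ge\Psi(1)-4\,\Xi-O(\theta^2)\Psi(1)\ge\mathbb E\Psi(\tau)-O(\theta^2)\Psi(1).\tag{13}$$

*Step 4: the second sweep.* Condition on the first sweep, and apply Lemma 9 to the second with the function $f(\cdot\mid X)$. This gives $\mathbb Ef(L\mid X\cup X')\le\theta\,\mathbb Ef(L\mid X)$. By (12), submodularity and monotonicity,
$$\mathbb Ef(S)\ge\mathbb Ef(X\cup L\cup Q')-\theta\,\mathbb Ef(L\mid X)\ge(1-\theta)\,\mathbb Ef(X\cup L\cup Q')+\theta\,\mathbb Ef(X).$$
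Lemma 9 for the first sweep gives $\mathbb Ef(X)\ge(1-\theta)F(y)\ge(1-2\theta)\Psi(1)$. Concavity gives $\mathbb E\Psi(\tau)\le\Psi(1)\le2\,\mathbb E\Psi(\tau)$. Together with (13), these imply
$$\mathbb Ef(S)\ge(1-O(\theta^2))\,\mathbb E\Psi(\tau).$$

Finally, $1-e^{-u}\le u-u^2/4$ for $0\le u\le3/2$, and $\gamma\le\tau/4$. Hence $\tau z_i\ge\tau x_i-\tau\gamma x_i^2\ge1-e^{-\tau x_i}$. It follows that $\Psi(\tau)\ge F(\tau z)\ge G(\tau x)$, which completes the proof. ∎

### 7.3 Computing the Fractional Committee

Let $\mu=\max_if(\{i\})$.

**Lemma 12 (Continuous greedy with random rescaling).** For a feasible instance, one can compute $x\in B$ in time polynomial in the input size and $1/\theta$ such that, with probability at least $1-\theta^2$,
$$\Phi(x)\ge(1-1/e-O(\theta^2))\,OPT-O(\theta^2)\mu .$$

**Proof.** Let $S^*$ be an optimal committee. Submodularity gives $\sum_{i\in S^*}\partial_iG(x)\ge OPT-G(x)$ for every $x\ge0$. Since $\mathbb E\tau=1$,
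$$\langle\mathbf 1_{S^*},\nabla\Phi(x)\rangle\ge\mathbb E\big[\tau(OPT-G(\tau x))\big]=OPT-\Phi(x)-\mathbb E\big[(\tau-1)(G(\tau x)-G(x))\big].$$
The function $t\mapsto G(tx)$ is concave and vanishes at $0$. So its slope on $[1/2,\infty)$ is at most $2G(x/2)\le2\Phi(x)$. The last expectation is therefore at most $2\Phi(x)\operatorname{Var}\tau$. Whenever $\Phi(x)\le OPT$, we obtain
$$\langle\mathbf 1_{S^*},\nabla\Phi(x)\rangle\ge(1-O(\theta^2))\,OPT-\Phi(x).\tag{14}$$

The rest is the standard analysis of continuous greedy [CCPV]. Start at $x=0$ and take $T=k^2/\theta^2$ steps. In each step, estimate every $\partial_i\Phi(x)$ to within $\theta^2\mu/k$. Find $v\in B$ maximizing the estimated linear form, and replace $x$ by $x+v/T$. The final point lies in $B$.

Each derivative is the mean of a samplable variable in $[0,2\mu]$. So polynomially many samples make all estimates accurate with probability $1-\theta^2$. The second derivatives of $\Phi$ are $O(\mu)$ in absolute value. By (14), as long as $\Phi(x)\le OPT$, one step increases $\Phi$ by at least
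$$\frac1T\Big((1-O(\theta^2))\,OPT-O(\theta^2)\mu-\Phi(x)\Big).$$
The value of $\Phi$ never decreases, and $(1-1/T)^T\le1/e$. The bound follows. ∎

**Proof of Theorem 6.** Choose $\theta=\Theta(\sqrt\varepsilon)$ with a sufficiently small constant. Choose $c_0$ so that $k\ge c_0/\varepsilon$ implies $k\ge8K/\theta^2$.

Compute $x$ by Lemma 12, and round its coordinates down to multiples of $\theta^2/m$. This lowers $\Phi$ by at most $\theta^2\mu$ and each group sum by at most $1$. Apply Theorem 11 to obtain $S$. Also form a second committee from $S$ by swapping in a candidate of value $\mu$, if it is absent, and keep the better of the two. Both have violation $O(\sqrt\Delta/\theta)=O(\sqrt{\Delta/\varepsilon})$.

If $\mu\ge OPT$, the second committee has score at least $OPT$. Otherwise, the expected score is at least
$$(1-1/e-O(\theta^2))\,OPT\ge(1-1/e-\varepsilon/2)\,OPT,$$
and no committee has score above $k\mu\le k\cdot OPT$. One run therefore reaches $(1-1/e-\varepsilon)OPT$ with probability at least $\varepsilon/(2k)$. Return the best of $\lceil10k/\varepsilon\rceil$ independent runs. ∎

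## 8 Conclusion

For general monotone submodular scores, coming within $\varepsilon$ of the ratio $1-1/e$ costs a violation of $\sqrt{\Delta/\varepsilon}$, up to logarithmic factors, throughout the range of Theorem 3. Reaching this bound requires the fractional objective to anticipate the loss in rounding. It remains open to remove the logarithmic gap, to find the right dependence on $\varepsilon$ for constant $\Delta\ge2$, and to decide whether specific rules such as Chamberlin–Courant allow a smaller violation.
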